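\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\calb}{{\cal B}}
\newcommand{\calp}{{\cal P}}
\newcommand{\calr}{{\cal R}}
\newcommand{\caln}{{\cal N}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{\Large\bf Linear Optimization over a Polymatroid with Arbitrary Side Constraints\\
-- A Strongly Polynomial Reduction to Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polymatroid on $n$ elements is described by exponentially many inequalities,
which are accessible only by evaluating a submodular function. We show that
linear optimization over a polymatroid, under any number of side constraints
with arbitrary coefficients, reduces in strongly polynomial time to explicit
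linear programming. Our {\it nesting} algorithm solves $O(n^8\log n)$ linear
programs, each obtained by replacing the polymatroid with a network on $n$
nodes, and one of them yields an exact optimum. The bound depends neither on
the side constraints nor on the values of the submodular function. Earlier
strongly polynomial methods need the side constraints to be fixed in number or
to have small coefficients. Hence any strongly polynomial algorithm for linear
programming extends to programs with polymatroid constraints. We apply the
reduction to scheduling multiclass queues under general linear service
requirements, and to minimizing the Lov\'asz extension over a polytope. We also
obtain a strongly polynomial algorithm for minimum-cost submodular flows with
gains, which needs no general linear programming solver.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The greedy algorithm of Edmonds \cite{edmonds} maximizes a linear function over
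a polymatroid by sorting the coefficients. This fact underlies the scheduling of
multiclass queues. Under strong conservation laws the attainable performance
vectors form the base of a polymatroid, whose vertices are the priority rules;
refer to Coffman and Mitrani \cite{cm}, Federgruen and Groenevelt \cite{fg}, and
Shanthikumar and Yao \cite{sy}.

Side constraints destroy the greedy solution. Lu and Yao \cite{luyao} note that
the ellipsoid method still applies, and look for a more direct algorithm. For a
lower bound on each variable they propose a grouping algorithm, with a stated
effort of $O(n^3)$ small linear programs (LPs), $n$ being the number of classes.
Service requirements, however, often couple the classes. Two delays may have to
stay in a given ratio, or several stations may share a budget. The general
problem is
\begin{equation}
\label{main}
\max\{\,c\cdot x+d\cdot y:\ x\in\calb(f),\ Ax+Dy\le h\,\},
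\end{equation}
where $\calb(f)\subset\R^n$ is the base polytope of a submodular function $f$
given by an evaluation oracle, $y$ is a vector of auxiliary variables, and
$A,D,h,c,d$ are arbitrary. Can (\ref{main}) be solved with a number of small LPs
that is polynomial in $n$ alone?

In this paper we show that it can. The ``nesting algorithm'' solves
$O(n^8\log n)$ subproblems. Each is problem (\ref{main}) with $\calb(f)$ replaced
by the set of net inflows in a capacitated network on $n$ nodes. All the
remaining work is deterministic and strongly polynomial (Theorems
\ref{thm:correct} and \ref{thm:main}). Since (\ref{main}) contains linear
programming, the two problems are equivalent under strongly polynomial
reductions. A strongly polynomial algorithm for explicit LPs is given in the
recent preprint \cite{splp}, and our reduction carries it over to
(\ref{main}). The reduction itself does not depend on \cite{splp}.

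The subproblems add only network variables to the side constraints, so they
inherit network structure. With the algorithm of Dadush, Koh, Natura, Olver and
V\'egh \cite{dknov} for generalized flows, this gives a strongly polynomial
algorithm for minimum-cost submodular flows with gains (Theorem \ref{thm:gain}).
Such algorithms were known for submodular flows without gains \cite{ft}, and for
gains without submodular constraints \cite{dknov}. For the two together we know
only of weakly polynomial ones; refer to Eguchi, Fujishige and Takabatake
\cite{eft}.

The earlier approaches to (\ref{main}) are of three kinds. The ellipsoid method
of Gr\"otschel, Lov\'asz and Schrijver \cite{gls} takes a number of steps that
grows with the encoding length of the data. Frank and Tardos \cite{ft} remove
this dependence for constraint matrices with small integer entries, and Dadush,
V\'egh and Zambelli \cite{dvz} replace it with a condition number of the matrix.
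Second, Megiddo's parametric search \cite{megiddo} allows arbitrary coefficients.
Nagano \cite{nagano} uses it for line search in a submodular polyhedron, and
Norton, Plotkin and Tardos \cite{npt} extend it to any fixed number of side
constraints, but the exponent of the running time grows with that number. Third,
particular queueing models have an LP description of polynomial size; refer to
Bertsimas, Paschalidis and Tsitsiklis \cite{bpt}. In general there is no such
description, even for matroids (Rothvo\ss{} \cite{rothvoss}), so an algorithm for
explicit LPs does not by itself settle the question.

Strongly polynomial algorithms for submodular function minimization (SFM)
commonly rest on proximity. From an approximate solution they deduce an exact
property of the optimum, and record it by shrinking a ring family of sets; refer
to Iwata, Fleischer and Fujishige \cite{iff}, Lee, Sidford and Wong \cite{lsw},
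and Ene and Nguyen \cite{en}. Under arbitrary side constraints this deduction
fails. A nearly optimal point can be far from the optimum, and a nearly tight
inequality need not be tight. We also use ring families and cutting planes, but
we record only upper bounds on the slacks at the optimum. We keep a nested
sequence of families, one for each scale, and let them {\it grow}. The exact
position of the optimum between two scales is left to the subproblem. The
network in the subproblem is the exchange network of submodular flow theory
\cite{fujishige}. That its cuts approximate a nonnegative submodular function
within a factor $n^2$ is also known; refer to Devanur et al.\ \cite{ddsss}.

The paper proceeds as follows. In \S\ref{sec:prelim} we fix notation and state
the results that we quote. In \S\ref{sec:side} we introduce the subproblem and
the nested families, and prove the facts on which the algorithm rests. The
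algorithm, its complexity and its use in scheduling are in \S\ref{sec:alg}.
Constrained minimization of the Lov\'asz extension and flows with gains are
treated in \S\ref{sec:appl}.

Our aim is a bound that is independent of the data. We have not tried to make
the exponent small, and the algorithm is not combinatorial. The extended
polymatroids of Bertsimas and Ni\~no-Mora \cite{bnm} are not covered.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Polymatroids and Their Bases}

Let $E=\{1,\dots,n\}$ with $n\ge2$, let $e_i$ be the unit vectors, and write
$x(S)=\sum_{i\in S}x_i$. The function $f:2^E\to\R$ has $f(\emptyset)=0$ and is
submodular: $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$.

\begin{defn}
{\rm
The {\it slack} of $S\subseteq E$ at $x\in\R^n$ is $\sigma_x(S)=f(S)-x(S)$, and
$S$ is {\it tight} at $x$ if its slack is zero. The {\it base polytope} is
$$\calb=\calb(f)=\{x:\ \sigma_x(S)\ge0 \mbox{ for all } S\subseteq E,\ \sigma_x(E)=0\}.$$
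Its points are called {\it bases}.
}
\end{defn}

It is enough to treat base polytopes. If $f$ is increasing, the polymatroid
$\calp(f)=\{x\ge0:\sigma_x\ge0\}$ is a projection of one: add an element $0$, and
give every set containing it the value zero. A product of base polytopes is the
base polytope of the sum of the functions, taken on disjoint ground sets. Thus
(\ref{main}) covers any LP with additional constraints
$A_ly+b_l\in\calp(f_l)$, $l=1,\dots,q$.

A permutation $\pi$ has {\it prefixes} $T_a=\{\pi_1,\dots,\pi_a\}$. Let $x^\pi$ be
the vector at which all of them are tight. The {\it level sets} of $w\in\R^n$ are
the sets $S=\{i:w_i\ge t\}$ other than $\emptyset$ and $E$. There are fewer than
$n$ of them. Give each the weight
$\lambda_S=\min_{i\in S}w_i-\max_{j\notin S}w_j>0$.

\begin{thm}
\label{thm:greedy}
{\rm
(Edmonds \cite{edmonds}) The vertices of $\calb$ are the vectors $x^\pi$. If the
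level sets of $w$ are prefixes of $\pi$, then $x^\pi$ attains
$\hat f(w):=\max_{x\in\calb}w\cdot x$. Consequently,
\begin{equation}
\label{depth}
\hat f(w)-w\cdot x=\sum_S\lambda_S\,\sigma_x(S),\qquad x\in\calb ,
\end{equation}
where the sum is over the level sets of $w$.
}
\end{thm}

The function $\hat f$ is the Lov\'asz extension of $f$.

An algorithm is {\it strongly polynomial} if its number of arithmetic operations,
comparisons and evaluations of $f$ is polynomial in the dimensions of the problem,
and if on rational data all its numbers have polynomial encoding length. The
longest encoding of a value of $f$ counts as part of the input. We use the
following subroutines; refer to \cite[Chapters 45--47]{schrijver}.

\begin{thm}
\label{thm:tools}
{\rm
Each of the following can be done in strongly polynomial time.

\noindent (a) Minimize a submodular function.

\noindent (b) Write a given base as a convex combination of at most $n$ vectors
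$x^\pi$.

\noindent (c) Given a second submodular function $f'$ with $f'(\emptyset)=0$ and
$f'(E)=f(E)$, find either a point of $\calb(f)\cap\calb(f')$, or a set $S$ with
$f(S)+f'(E-S)<f(E)$. In the latter case $x(S)>f(S)$ for every $x\in\calb(f')$.
}
\end{thm}

We also use the ellipsoid method, to a precision that depends only on $n$. A
{\it cube of radius $\rho$} is a ball of that radius in the maximum norm.

\begin{thm}
\label{thm:ell}
{\rm
(\cite[\S3.2]{gls}) Let $0<\rho<1\le R$. There is a procedure that proposes points
$\xi\in[-R,R]^n$ one at a time, receives for each a nonzero vector $g$, and halts
after $O(n^2\log(nR/\rho))$ steps. When it halts, no cube of radius $\rho$ in
$[-R,R]^n$ lies in all the halfspaces $\{\xi':g\cdot\xi'\le g\cdot\xi\}$. Its
number of operations and the encoding lengths of the points $\xi$ are polynomial
in $n$ and $\log(R/\rho)$.
}
\end{thm}

To obtain this form, scale $g$ to have maximum norm one, and round its entries by
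bisection to within $\rho/(4nR)$. If a cube of radius $\rho$ in $[-R,R]^n$ lies in
the original halfspace, the concentric cube of radius $\rho/2$ lies in the rounded
one. Now run the central-cut method until the volume is below $\rho^n$, cutting
with a facet of $[-R,R]^n$ whenever the center is outside it.

\subsection{Conservation Laws}
\label{sec:laws}

Let $E$ be the set of job classes of a queueing system. Let $x^u$ be the vector of
expected performance, such as throughput, under an admissible policy $u$.

\begin{defn}
\label{def:laws}
{\rm
(\cite{sy}) The system satisfies {\it strong conservation laws} with function $f$
if $x^u\in\calb(f)$ for every admissible $u$, and the rule that ranks the classes
in the order $\pi_1,\dots,\pi_n$ is admissible and has performance $x^\pi$.
}
\end{defn}

A policy may draw a priority rule at random at time zero, so the attainable region
is all of $\calb(f)$. For measures such as workload, the laws read
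$x^u(S)\ge b(S)$ with $b$ supermodular. This is the same situation with
$f(S)=b(E)-b(E-S)$ and the order of priorities reversed.

\section{Side Constraints: Subproblems and Slacks}
\label{sec:side}

\subsection{The Subproblem at a Base}

For a base $z$ and distinct $i,j\in E$, the {\it exchange capacity} is
$$\kappa_z(i,j)=\min\{\sigma_z(S):\ i\in S,\ j\notin S\}.$$
It is found by one SFM. Put $\delta=1/n^2$ and
$$\caln(z)=\Big\{z+\sum_{i\ne j}t_{ij}(e_i-e_j):\ 0\le t_{ij}\le\delta\,\kappa_z(i,j)\Big\}.$$
The next lemma is known in substance \cite{ddsss,fujishige}; we include its short
proof.

\begin{lem}
\label{lem:net}
{\rm
For every base $z$ and every $S\subseteq E$,
\begin{equation}
\label{cut}
\sigma_z(S)\le\sum_{i\in S,\,j\notin S}\kappa_z(i,j)\le n^2\sigma_z(S).
\end{equation}
Moreover, $z+\delta(\calb-z)\subseteq\caln(z)\subseteq\calb$.
}
\end{lem}

\begin{pf}
The second inequality is immediate, and both are trivial for $S=\emptyset,E$.
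Otherwise let $S_{ij}$ attain $\kappa_z(i,j)$, so that
$S=\bigcup_{i\in S}\bigcap_{j\notin S}S_{ij}$. Since $\sigma_z$ is nonnegative and
submodular, its value on a union or an intersection is at most the sum of its
values on the sets involved. This gives the first inequality.

For any $w$,
$$\max_{x\in\caln(z)}w\cdot(x-z)=\delta\sum_{i\ne j}\kappa_z(i,j)(w_i-w_j)^+
=\delta\sum_S\lambda_S\sum_{i\in S,\,j\notin S}\kappa_z(i,j).$$
By (\ref{cut}) and (\ref{depth}), this lies between $\delta(\hat f(w)-w\cdot z)$
and $\hat f(w)-w\cdot z$. These are the support functions of $\delta(\calb-z)$ and
$\calb-z$, and the inclusions follow.
\end{pf}

The {\it subproblem at $z$} is
\begin{equation}
\label{sub}
\max\{\,c\cdot x+d\cdot y:\ x\in\caln(z),\ Ax+Dy\le h\,\}.
\end{equation}
It is an explicit LP in $y$ and the $n(n-1)$ bounded variables $t_{ij}$, and its
feasible solutions are feasible for (\ref{main}). To {\it solve} it means to find
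optimal primal and dual solutions, or Farkas multipliers, or to find that it is
unbounded.

Whenever (\ref{main}) is feasible, fix an optimal solution $(x^*,y^*)$ and write
$\sigma^*=\sigma_{x^*}$. If (\ref{main}) is unbounded, fix any feasible solution
instead. In that case, since $\calb$ is bounded, some $y'$ has $Dy'\le0$ and
$d\cdot y'>0$, so every feasible subproblem is unbounded too. We say that a
subproblem {\it succeeds} if it has the same value as (\ref{main}).

\begin{lem}
\label{lem:fail}
{\rm
Solving a subproblem that is not unbounded yields a vector $w$ with the following
property. If (\ref{main}) is feasible and the subproblem does not succeed, then
the level sets of $w$ satisfy
\begin{equation}
\label{closer}
\sum_S\lambda_S\,\sigma^*(S)<(1-\delta)\sum_S\lambda_S\,\sigma_z(S).
\end{equation}
}
\end{lem}

\begin{pf}
Suppose (\ref{sub}) has a finite value $\theta$. Let $u\ge0$ be the optimal
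multipliers of the side constraints, and put $w=c-A^Tu$. By duality, $D^Tu=d$ and
$\theta=u\cdot h+\max_{\caln(z)}w\cdot x$. If the subproblem does not succeed, then
$$\theta<c\cdot x^*+d\cdot y^*\le u\cdot h+w\cdot x^*.$$
Suppose instead that (\ref{sub}) is infeasible. The Farkas multipliers $u\ge0$
satisfy $D^Tu=0$ and $u\cdot h<\min_{\caln(z)}u\cdot Ax$, whereas
$u\cdot Ax^*\le u\cdot h$. Put $w=-A^Tu$.

In both cases, by Lemma \ref{lem:net},
$$w\cdot x^*>\max_{x\in\caln(z)}w\cdot x\ge w\cdot z+\delta(\hat f(w)-w\cdot z).$$
Subtracting from $\hat f(w)$ and applying (\ref{depth}) gives (\ref{closer}).
\end{pf}

Inequality (\ref{closer}) is all that we shall use about the side constraints and
the objective.

\subsection{Ring Families and Their Widths}

A {\it ring family} $\calr\subseteq2^E$ contains $\emptyset$ and $E$ and is closed
under union and intersection. It {\it separates} the ordered pair $(i,j)$ if some
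member contains $i$ but not $j$. Let $r(\calr)\le n^2-n$ be the number of
separated pairs. We need three standard facts.

First, a set $S$ belongs to $\calr$ if and only if $\calr$ separates every pair in
$S\times(E-S)$, by the union of intersections used in Lemma \ref{lem:net}. So
$\calr$ can be stored as its list of separated pairs, and $r$ is strictly
increasing under strict inclusion.

Second, the ring family $\calr+S$ generated by $\calr$ and a set $S$ separates
exactly the pairs separated by $\calr$ and those in $S\times(E-S)$. By (\ref{cut}),
for any base $x$,
\begin{equation}
\label{generate}
\sigma_x\le\mu\ \mbox{ on }\calr\cup\{S\}\qquad\Longrightarrow\qquad
\sigma_x\le n^2\mu\ \mbox{ on }\calr+S.
\end{equation}

Third, let $\emptyset=C_0\subset\dots\subset C_q=E$ be a maximal chain in $\calr$,
and call the differences $C_a-C_{a-1}$ its {\it groups}. Every $S\in\calr$ is a
union of groups, since otherwise some set $C_{a-1}\cup(S\cap C_a)$ could be
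inserted in the chain. The indicator vector of $S$ is thus a combination of those
of the $C_a$ with coefficients $0,\pm1$. Hence, whenever $x(E)=x'(E)$,
\begin{equation}
\label{chain}
|\sigma_x(S)-\sigma_{x'}(S)|\le\sum_{a=1}^{q-1}|\sigma_x(C_a)-\sigma_{x'}(C_a)|,
\qquad S\in\calr.
\end{equation}

\begin{defn}
{\rm
The {\it width} of a ring family is
$\displaystyle\nu(\calr)=\min_{x\in\calb}\,\max_{S\in\calr}\sigma_x(S)$.
}
\end{defn}

The width measures how nearly the members of $\calr$ can be made tight together.
It does not involve the side constraints, and it cannot decrease when $\calr$
grows.

\begin{lem}
\label{lem:width}
{\rm
Let $\nu=\nu(\calr)$, and let $v$ be a base at which some maximal chain of $\calr$
is tight.

\noindent (a) $\sigma_v\le n\nu$ on $\calr$.

\noindent (b) The sum $s$ of $\kappa_v(i,j)$ over the pairs separated by $\calr$
satisfies $\nu\le s\le n^3\nu$.

\noindent (c) For every base $x$ there is a base $x'$ with
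$\sigma_{x'}\le\min\{\sigma_x,\,n\nu\}$ on $\calr$.
}
\end{lem}

\begin{pf}
For (a), apply (\ref{chain}) to $v$ and a base attaining $\nu$. For (b),
inequality (\ref{cut}) gives $\sigma_v\le s$ on $\calr$, so $\nu\le s$. By (a),
each of the terms of $s$ is at most $n\nu$.

For (c), let $K$ be the convex hull of the vertices at which some maximal chain of
$\calr$ is tight. By (a), every point of $K$ has slacks at most $n\nu$ on $\calr$.
Suppose no $x'\in K$ has $x'(S)\ge x(S)$ for all $S\in\calr$. By separation, some
nonnegative combination $w$ of indicator vectors of members of $\calr$ satisfies
$w\cdot x>\max_{x'\in K}w\cdot x'$. If $w_i>w_j$, then $\calr$ separates $(i,j)$.
So the level sets of $w$ belong to $\calr$. Extend them to a maximal chain of
$\calr$, and then to the prefixes of a permutation $\pi$. Then $x^\pi\in K$, and
$w\cdot x^\pi\ge w\cdot x$ by Theorem \ref{thm:greedy}, a contradiction.
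\end{pf}

The next lemma says that a small change in the slacks on a ring family can be made
with little effect on the other slacks. Its proof is the usual cycle-cancelling
argument.

\begin{lem}
\label{lem:glue}
{\rm
Let $x,x'$ be bases with $|\sigma_x-\sigma_{x'}|\le\mu$ on $\calr$. Then there is a
base $z$ with $\sigma_z=\sigma_{x'}$ on $\calr$ and
$|\sigma_z-\sigma_x|\le n^2\mu$ on $2^E$.
}
\end{lem}

\begin{pf}
Fix a maximal chain of $\calr$. Among the bases that have the same sum as $x'$ on
each group, let $z$ minimize $\|z-x\|_1$. Then $\sigma_z=\sigma_{x'}$ on $\calr$.

By Lemma \ref{lem:net}, $x-z=\sum t_{ij}(e_i-e_j)$ for some $t\ge0$ supported on
the pairs with $\kappa_z(i,j)>0$. Choose $t$ with the least sum. For distinct
$i,j,k$ we have $\kappa_z(i,k)\ge\min\{\kappa_z(i,j),\kappa_z(j,k)\}$. So if
$t_{ij}$ and $t_{jk}$ were both positive, we could reduce the sum by passing to the
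pair $(i,k)$, or by cancelling if $i=k$. Hence $t_{ij}>0$ implies $x_i>z_i$ and
$x_j<z_j$.

View $t_{ij}$ as a flow from the group of $j$ to the group of $i$. Suppose this
flow has a directed cycle, possibly a loop. Add to $z$ a small positive multiple of
the sum of $e_i-e_j$ over the cycle. The result lies in $\caln(z)\subseteq\calb$,
has the same group sums, and is closer to $x$, a contradiction. So the flow
decomposes into paths, each with fewer than $n$ arcs, of total value
$$\frac12\sum_{{\rm groups}\ G}|x(G)-x'(G)|\le n\mu .$$
Therefore $|x(S)-z(S)|\le\sum t_{ij}\le n^2\mu$ for every $S$.
\end{pf}

\subsection{Nests}

Put $\Gamma=12n^{14}$ and $\rho=\Gamma^{-n^2}$.

\begin{defn}
\label{def:nest}
{\rm
A {\it nest} is a sequence of ring families
$2^E=\calr_1\supseteq\calr_2\supseteq\dots\supseteq\calr_m$ whose widths
$\nu_k=\nu(\calr_k)$ are positive for $k<m$ and zero for $k=m$. Its
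{\it tolerances} are
$$\eta_k=\rho\,\Gamma^{\,r(\calr_{k+1})}\quad(k<m),\qquad\eta_m=0.$$
The {\it level} $\ell(S)$ of a set $S$ is the largest $k$ with $S\in\calr_k$. The
nest is {\it valid} if
\begin{equation}
\label{valid}
\sigma^*\le\eta_k\nu_k\ \mbox{ on }\calr_{k+1},\qquad k=1,\dots,m-1.
\end{equation}
}
\end{defn}

Note that $\rho\le\eta_k\le1/\Gamma$ for $k<m$. In a valid nest, taking $x=x^*$ in
the definition of width gives
\begin{equation}
\label{drop}
\nu_{k+1}\le\eta_k\nu_k<\nu_k,\qquad k<m.
\end{equation}
The families are then distinct, so $m-1\le n^2-n$.

The ratio $\nu_k/\nu_{k+1}$ can be arbitrarily large, and the slacks of $x^*$ on
$\calr_{k+1}$ may lie anywhere in the range between these two scales. A search for
$x^*$ itself would therefore need a precision that depends on the data. We search
instead for the base in the next lemma. Its slacks on $\calr_k$ are at most of the
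order of $\nu_k$, and they exceed those of $x^*$ by very little. Since
(\ref{closer}) bounds slacks only from above, this base nearly satisfies it too.

\begin{lem}
\label{lem:proxy}
{\rm
For a valid nest there is a base $x^\circ$ such that, for $k=1,\dots,m$,
\begin{equation}
\label{proxy}
\sigma_{x^\circ}\le\min\{\sigma^*,\,n\nu_k\}+2n^3\eta_k\nu_k\quad\mbox{ on }\calr_k.
\end{equation}
}
\end{lem}

\begin{pf}
By Lemma \ref{lem:width}(c), there are bases $x^k$ with
$\sigma_{x^k}\le\min\{\sigma^*,n\nu_k\}$ on $\calr_k$. For $k=m,\dots,1$ we construct
a base $z^k$ that satisfies (\ref{proxy}) for the indices $k,\dots,m$. Start with
$z^m=x^m$.

Suppose $z^{k+1}$ is given. On $\calr_{k+1}$, by $\eta_{k+1}\le1/\Gamma$,
(\ref{drop}) and (\ref{valid}),
$$0\le\sigma_{z^{k+1}}\le2n\nu_{k+1}\le2n\eta_k\nu_k,\qquad
0\le\sigma_{x^k}\le\sigma^*\le\eta_k\nu_k .$$
Apply Lemma \ref{lem:glue} to $x^k$, $z^{k+1}$ and $\calr_{k+1}$, with
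$\mu=2n\eta_k\nu_k$, and let $z^k$ be the resulting base. It has the same slacks as
$z^{k+1}$ on $\calr_{k+1}$, so it satisfies (\ref{proxy}) for the indices above
$k$. Also $\sigma_{z^k}\le\sigma_{x^k}+2n^3\eta_k\nu_k$ everywhere, which gives
(\ref{proxy}) for $k$. Take $x^\circ=z^1$.
\end{pf}

\section{The Nesting Algorithm}
\label{sec:alg}

The algorithm runs in phases. In each phase the nest is fixed, and the ellipsoid
method searches for $x^\circ$. A subproblem that does not succeed gives either a
cut for this search, or a set whose slack at $x^*$ is small for its level. In the
second case the set is promoted to the next family, and a new phase begins.

We first set up coordinates in which each family is measured at its own scale.
Take a maximal chain of $\calr_m$, extend it to a maximal chain of $\calr_{m-1}$,
and so on. This ends with the prefixes $T_1,\dots,T_n$ of a permutation $\pi$, and
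the prefixes that lie in $\calr_k$ form, with $\emptyset$, a maximal chain of
$\calr_k$. Lemma \ref{lem:width}(b), with $v=x^\pi$, gives numbers $s_k$ such that
\begin{equation}
\label{scale}
\nu_k\le s_k\le n^3\nu_k,\qquad k=1,\dots,m.
\end{equation}
In particular $s_m=0$. For $\xi\in\R^n$ define $p_\xi\in\R^n$ by
$$\sigma_{p_\xi}(T_a)=s_{\ell(T_a)}\,\xi_a,\qquad a=1,\dots,n.$$
The map $\xi\mapsto p_\xi$ is affine, $p_0=x^\pi$, and $p_\xi(E)=f(E)$. A prefix in
$\calr_k$ has level at least $k$, so (\ref{chain}) and (\ref{scale}) give
\begin{equation}
\label{lip}
|\sigma_{p_\xi}(S)-\sigma_{p_{\xi'}}(S)|\le n^4\nu_k\,\|\xi-\xi'\|_\infty,
\qquad S\in\calr_k.
\end{equation}
By Lemma \ref{lem:width}(a), all of $\calr_m$ is tight at $p_0$. By (\ref{lip}), it
is tight at every $p_\xi$.

The point $p_\xi$ need not be a base, so we look for a base in the set
$$Z(\xi)=\{p_{\xi+\zeta}:\|\zeta\|_\infty\le\rho\}
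=p_\xi+\sum_{a<n}\rho\,s_{\ell(T_a)}\,[-1,1]\,(e_{\pi_a}-e_{\pi_{a+1}}).$$
This is itself a base polytope $\calb(f')$. Here $f'(S)$ is $p_\xi(S)$ plus the cut
function of the undirected path $\pi_1,\dots,\pi_n$ with edge weights
$\rho s_{\ell(T_a)}$. Thus Theorem \ref{thm:tools}(c) applies to $\calb$ and
$Z(\xi)$.

Below, to {\it cut with} an affine function $G$ on $\R^n$ means to pass its gradient
to the ellipsoid procedure.

\bigskip
\noindent{\bf The Nesting Algorithm}

\medskip
\noindent Start with $m=1$ and $\calr_1=2^E$.

\medskip
\noindent{\bf Step 1. ({\it New Phase})}
Use Lemma \ref{lem:width}(b) to test whether $\nu(\calr_m)>0$. If so, increase $m$
by one and let the new last family be $\{\emptyset,E\}$. Compute $\pi$ and
$s_1,\dots,s_m$. Start the procedure of Theorem \ref{thm:ell} afresh, with $R=3n$.

\medskip
\noindent{\bf Step 2. ({\it Finding a Base})}
Let $\xi$ be the next point proposed. Apply Theorem \ref{thm:tools}(c) to $\calb$
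and $Z(\xi)$.
\begin{itemize}
\item If it returns a set $S$, cut with $G(\xi')=p_{\xi'}(S)$ and repeat Step 2.
\item Otherwise it returns a base $z\in Z(\xi)$. Go to Step 3.
\end{itemize}

\noindent{\bf Step 3. ({\it Solving the Subproblem})}
Solve the subproblem at $z$, and record its solution if it has one. If it is
unbounded, report that (\ref{main}) is unbounded and end. Otherwise let $w$ be the
vector of Lemma \ref{lem:fail}, scaled so that $\sum_S\lambda_S\sigma_z(S)=1$. Call
a level set $S$ of $w$ {\it heavy} if
$$\lambda_S\,\sigma_z(S)\ge\frac{1}{2n^3}.$$
A heavy set is not tight at $z$, so $\ell(S)<m$.

\medskip
\noindent{\bf Step 4. ({\it Promotion or Cut})}
\begin{itemize}
\item If some heavy set $S$, with $k=\ell(S)$, satisfies
\begin{equation}
\label{small}
\sigma_z(S)\le6n^6\eta_ks_k,
\end{equation}
then {\it promote} it: replace $\calr_{k+1}$ by $\calr_{k+1}+S$, and go to Step 1.
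\item Otherwise cut with
$G(\xi')=\sum_{S\ {\rm heavy}}\lambda_S\,\sigma_{p_{\xi'}}(S)$, and go to Step 2.
\end{itemize}

\noindent{\bf Termination.}
Stop as soon as one of the following occurs:
(i) $\sum_S\lambda_S\sigma_z(S)=0$ in Step 3;
(ii) $n^4$ promotions have been made;
(iii) a function $G$ is constant, or the ellipsoid procedure halts.
Return the best recorded solution. If there is none, report that (\ref{main}) is
infeasible.

\begin{thm}
\label{thm:correct}
{\rm
The nesting algorithm returns an optimal solution of (\ref{main}), or reports
correctly that the problem is infeasible or unbounded.
}
\end{thm}

\begin{pf}
Rules (ii) and (iii) make the algorithm finite. If (\ref{main}) is infeasible, so is
every subproblem, and the answer is correct. It is also correct if some subproblem
succeeds. Suppose, then, that (\ref{main}) is feasible and that no subproblem in the
run succeeds. We show that none of the three rules can apply, which is a
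contradiction.

Inequality (\ref{closer}) holds in every Step 3. Its left side is nonnegative, so
rule (i) never applies. After scaling it reads
\begin{equation}
\label{closer1}
\sum_S\lambda_S\,\sigma^*(S)<1-\delta .
\end{equation}

\smallskip
\noindent{\it The nest stays valid.}
Condition (\ref{valid}) is empty at the start, and it holds trivially on an appended
family $\{\emptyset,E\}$. Consider the promotion of a heavy set $S$ with
$\ell(S)=k$. By (\ref{closer1}), heaviness, (\ref{small}) and (\ref{scale}),
$$\sigma^*(S)\le1/\lambda_S\le2n^3\sigma_z(S)\le12n^{12}\eta_k\nu_k .$$
By (\ref{valid}) and (\ref{generate}), $\sigma^*\le\Gamma\eta_k\nu_k$ on
$\calr_{k+1}+S$. Since $S\notin\calr_{k+1}$, the promotion increases
$r(\calr_{k+1})$, and so multiplies $\eta_k$ by at least $\Gamma$. Hence
(\ref{valid}) still holds for the index $k$. The only other index affected is $k+1$,
where the right side of (\ref{valid}) contains $\nu_{k+1}$. This width cannot
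decrease, so that condition is preserved as well. Finally, the families remain
nested because $S\in\calr_k$.

A valid nest has at most $n^2-n$ families after the first. No family is ever removed
or made smaller, and each can be enlarged at most $n^2-n$ times. So there are fewer
than $n^4$ promotions, and rule (ii) never applies.

\smallskip
\noindent{\it The cuts of a phase preserve a cube.}
Fix a phase, and let $x^\circ$ be the base of Lemma \ref{lem:proxy}. By
(\ref{proxy}) and (\ref{scale}), $0\le\sigma_{x^\circ}(T_a)\le2n\,s_{\ell(T_a)}$ for
every $a$. So $x^\circ=p_{\xi^\circ}$ for some $\xi^\circ\in[0,2n]^n$. We claim that
whenever the phase cuts with $G$ at a point $\xi$,
\begin{equation}
\label{keep}
G(\xi^\circ+\zeta)<G(\xi)\qquad\mbox{for all }\|\zeta\|_\infty\le\rho .
\end{equation}

\noindent{\bf Case I:} the cut is made in Step 2. Since $p_{\xi-\zeta}\in Z(\xi)$ and
$x^\circ\in\calb$, we have
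$$G(\xi-\zeta)>f(S)\ge x^\circ(S)=G(\xi^\circ).$$
As $G$ is affine, this gives (\ref{keep}).

\smallskip
\noindent{\bf Case II:} the cut is made in Step 4. Write $z=p_{\xi+\zeta_0}$ with
$\|\zeta_0\|_\infty\le\rho$. There are fewer than $n$ level sets, so those that are
not heavy contribute at most $\delta/2$ to $\sum_S\lambda_S\sigma_z(S)=1$. Hence
$$G(\xi+\zeta_0)\ge1-\delta/2 .$$
Put $\xi'=\xi^\circ+\zeta+\zeta_0$, and let $S$ be heavy with $\ell(S)=k<m$. By
(\ref{lip}), (\ref{proxy}) and $\rho\le\eta_k$,
$$\sigma_{p_{\xi'}}(S)\le\sigma^*(S)+(2n^3\eta_k+2n^4\rho)\nu_k
\le\sigma^*(S)+3n^4\eta_ks_k\le\sigma^*(S)+\frac\delta2\,\sigma_z(S).$$
The last inequality holds because (\ref{small}) fails for $S$. Multiply by
$\lambda_S$, sum over the heavy sets, and use (\ref{closer1}). This gives
$$G(\xi^\circ+\zeta+\zeta_0)<1-\delta+\delta/2\le G(\xi+\zeta_0),$$
and (\ref{keep}) follows because $G$ is affine.

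\smallskip
By (\ref{keep}), no $G$ is constant, and the cube of radius $\rho$ about $\xi^\circ$
lies in all the halfspaces of the phase. This cube is contained in $[-3n,3n]^n$. By
Theorem \ref{thm:ell}, the procedure cannot halt before a promotion ends the phase.
So rule (iii) never applies.
\end{pf}

\subsection{The Complexity of the Nesting Algorithm}

\begin{thm}
\label{thm:main}
{\rm
Problem (\ref{main}) is solved by $O(n^8\log n)$ subproblems of the form
(\ref{sub}), together with a deterministic, strongly polynomial amount of other
work. On rational data the subproblems have polynomial encoding length.
}
\end{thm}

\begin{pf}
There are at most $n^4$ phases. Since $\log(1/\rho)=O(n^2\log n)$, each has
$O(n^4\log n)$ ellipsoid steps. Setting up a phase takes $O(n^2)$ calls to SFM. A
step takes one call to Theorem \ref{thm:tools}(c), $O(n^2)$ calls to SFM for the
capacities $\kappa_z$, at most one subproblem, and polynomially many further
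operations.

It remains to bound the encoding lengths. Each $s_k$ is a signed sum of polynomially
many values of $f$. By Theorem \ref{thm:ell}, each $\xi$ has length polynomial in
$n$, whatever the cuts were. So the values of $f'$ have polynomial length, and so do
$z$ and $\kappa_z$, which come from strongly polynomial subroutines. We take the
solutions of the subproblem to have polynomial length, as they do with any
polynomial LP algorithm; then so do $w$ and $G$. A step influences later steps only
through the ring families and the rounded cuts. Hence the lengths do not accumulate.
\end{pf}

Optimal dual solutions and Farkas multipliers are themselves solutions of explicit
LPs. Conversely, (\ref{main}) with $f=0$ is a general LP. We therefore have the
following.

\begin{cor}
\label{cor:sp}
{\rm
Linear programming with any number of polymatroid constraints, given by evaluation
oracles, is strongly polynomially equivalent to explicit linear programming. In
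particular, with a strongly polynomial LP algorithm such as that of \cite{splp},
problem (\ref{main}) is solved in strongly polynomial time, in the same model of
computation.
}
\end{cor}

\subsection{Scheduling under General Service Requirements}

Return to the queueing system of \S\ref{sec:laws}. The policy below has the form
described in \cite{luyao} for bounds on single classes. That form follows from the
geometry of $\calb$; what is new is the effort needed to find the policy under
general requirements.

\begin{thm}
\label{thm:queue}
{\rm
Suppose the system satisfies strong conservation laws. Consider maximizing
$c\cdot x^u$ over admissible policies $u$, subject to $Ax^u\le h$. With the effort
stated in Theorem \ref{thm:main}, we can decide whether the requirements can be met,
and if so find an optimal policy. The policy ranks groups $G_1,\dots,G_q$ of classes
in strict priority, and randomizes among at most $n$ priority rules that differ only
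within the groups.
}
\end{thm}

\begin{pf}
The attainable region is $\calb(f)$, so the problem is an instance of (\ref{main}).
Let $x^*$ be an optimal solution. Its tight sets form a ring family, which separates
$(i,j)$ exactly when $\kappa_{x^*}(i,j)=0$. Let $C_0\subset\dots\subset C_q$ be a
maximal chain in this family, with groups $G_1,\dots,G_q$.

By Theorem \ref{thm:tools}(b), write $x^*$ as a convex combination, with positive
weights, of at most $n$ vertices $x^\pi$. Every $C_a$ is tight at each of them. Sort
$\pi$ by groups, keeping its order within each group. The new prefixes have the form
$C_{a-1}\cup(C_a\cap T)$, with $T$ a prefix of $\pi$. They are tight at $x^\pi$, so
the vertex is unchanged. Drawing one of the sorted orders, with the weights as
probabilities, gives the performance $x^*$.
\end{pf}

Several stations, each with its own conservation laws and linked by common
constraints, are handled in the same way through the product of their base
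polytopes.

\section{Submodular Minimization and Submodular Flows}
\label{sec:appl}

SFM is the minimization of $\hat f$ over the unit cube. When the subset must also
meet linear constraints, as in covering and partitioning problems with submodular
costs, the standard relaxation is
\begin{equation}
\label{lov}
\min\{\hat f(w):\ w\in W\},\qquad W=\{w:\ Mw\ge b\}.
\end{equation}
We assume that $W$ is nonempty and bounded; $M$ and $b$ are otherwise arbitrary.

\begin{thm}
\label{thm:lov}
{\rm
Problem (\ref{lov}) is solved by $O(n^8\log n)$ explicit LPs of polynomial size and
a strongly polynomial amount of other work.
}
\end{thm}

\begin{pf}
By the minimax theorem and LP duality, the optimal value is
$$\theta=\max_{x\in\calb}\,\min_{w\in W}w\cdot x
=\max\{b\cdot y:\ x\in\calb,\ M^Ty=x,\ y\ge0\}.$$
This is an instance of (\ref{main}); let $x^*$ be optimal. By (\ref{depth}) and
(\ref{cut}), $\hat f(w)=w\cdot x^*$ holds if and only if
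\begin{equation}
\label{order}
w_i\le w_j\quad\mbox{whenever }\kappa_{x^*}(i,j)>0 .
\end{equation}
Every minimizer $w$ of (\ref{lov}) has $\theta=\hat f(w)\ge w\cdot x^*\ge\theta$, so
it satisfies (\ref{order}). Hence one more LP solves (\ref{lov}): minimize
$w\cdot x^*$ over $W$, subject to (\ref{order}).
\end{pf}

Next, consider a directed graph on the node set $E$. An arc $a=(i,j)$ has a cost,
lower and upper bounds on its flow $y_a$, and a gain $\gamma_a>0$. It removes $y_a$
from node $i$ and delivers $\gamma_ay_a$ to node $j$. Write $My$ for the vector of
net inflows. The {\it minimum-cost submodular flow problem with gains} asks for a
cheapest flow within the bounds such that $My\in\calb(f)$. We also allow the
requirement $My\in\calp(f)$ when $f$ is increasing.

\begin{thm}
\label{thm:gain}
{\rm
The minimum-cost submodular flow problem with gains is solvable in strongly
polynomial time.
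}
\end{thm}

\begin{pf}
By \cite{dknov}, LPs in standard form with at most two nonzero entries in each
column, and their duals, are solvable in strongly polynomial time. Apart from bounds
on the variables, the constraints of the subproblem at $z$ are
$$My-\sum_{i\ne j}t_{ij}(e_i-e_j)=z .$$
For $\calp(f)$, use the extra element $0$ of \S\ref{sec:prelim} and omit its row.
Every column has at most two nonzero entries. This remains true when the bounds are
removed by the usual subdivision of arcs. It also remains true for the phase-one
problem, whose dual solution provides the Farkas multipliers. So every subproblem can
be solved in strongly polynomial time, and Theorem \ref{thm:main} applies.
\end{pf}

\begin{rem}
{\rm
Linearity of the objective was used only in Lemma \ref{lem:fail}. Let $\phi$ be any
concave function on $\R^n$. At a maximizer $\bar x$ of $\phi$ over $\caln(z)$, there
is a supergradient $w$ such that $\bar x$ also maximizes $w\cdot x$ over $\caln(z)$.
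If $\phi(x^*)>\phi(\bar x)$, then $w\cdot x^*>w\cdot\bar x$, and (\ref{closer})
follows as before. Thus $O(n^8\log n)$ calls to an oracle that returns such a pair
$(\bar x,w)$ suffice to maximize $\phi$ exactly over $\calb$. No assumption on
smoothness or conditioning is needed.
\hfill$\Box$
}
\end{rem}

\end{document}
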